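# Limits of Partition and the Price of Stragglers in Two-Sided Secure Multiplication of Large Square Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user outsources the product of two private $n\times n$ matrices over a finite field to $N$ servers. Any $\ell$ servers must learn nothing, and any $Q$ answers must suffice for decoding. We study the tradeoff between the download rate and the recovery threshold $Q$ as $n\to\infty$. We allow all schemes, linear or not, that encode the two matrices with independent keys and decode from the answers alone.

1. For $Q>4\ell$, the capacity for one product is strictly below $\frac{Q-\ell}{Q+\ell}$. Without stragglers, a jointly encoded batch of products of invertible matrices attains this rate. Partitioning a product, however large, therefore cannot replace batching.
2. For a rate $3/5<R<1$ and sufficiently large $N$, the optimal recovery threshold exceeds $\frac{2\ell}{1-R}-\ell$ and is at most $\lceil\frac{2\ell}{1-R}\rceil$. For $\ell=1$ and $R=1-2/Q_0$ with an integer $Q_0\ge6$, it is exactly $Q_0$.
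3. For invertible matrices, $\ell=1$ and $Q=2$, the capacity is exactly $\max\{\frac{N}{4N-2},\frac27\}$. Stragglers can thus cost rate even when the number of responding servers stays the same.

## I. Introduction

A user who hands a large matrix product to untrusted servers wants to download little and to wait for few of them. *Chang and Tandon* [1] introduced the information-theoretic version of this problem. They found the capacity $1-\ell/N$ when one matrix is private, and asked for a converse when both are.

*Kakar, Ebadifar and Sezgin* [2] treated the two-sided problem as a conflict between two objectives:

(i) **Rate:** maximize the ratio of desired to downloaded information.

(ii) **Recovery threshold:** minimize the number of answers needed, subject to a rate requirement.

They optimized both over the matrix partition of one family of polynomial codes. Better codes of this kind, and lower bounds for them, followed [3], [4].

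Cross subspace alignment (CSA) [5] gives the rate $1-2\ell/N$, either by partitioning one product [6] or by coding across a batch [7]. This rate is optimal among linear schemes; see *Fosli et al.* [8]. A converse for all schemes was claimed in [6], but *Jia and Jafar* [7] gave counterexamples. Their own converse approaches $1-2\ell/N$ when the inner dimension is much larger than an outer one. For square matrices it reduces to the one-sided bound $1-\ell/N$.

In this paper, we study objectives (i) and (ii) for large square matrices without assuming linearity. One additional server changes the CSA rate by only about $2\ell/Q^2$, so an exact recovery threshold requires control of the second-order term of the capacity. Theorem 1 provides enough control to separate partition from batching and, for $\ell=1$, to obtain exact thresholds (Theorem 2). Theorem 3 gives the exact dependence of the capacity on the number of stragglers for $\ell=1$, $Q=2$ and invertible inputs.

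The main converse freezes the shares of two coalitions in two opposite ways. Comparing the two leads to an interleaved product in $GL_n(\mathbb F_q)$, an object studied by *Gowers and Viola* [9]. We control it by a new bound on the Fourier weight of subsets of $GL_n(\mathbb F_q)$. The closest earlier estimates are the level inequalities of *Evra, Kindler and Lifshitz* [10]. We need a sharp constant in the exponent, which we obtain by counting flags.

**Notations:** Logarithms and entropies are in base $q$, except inside $O(\cdot)$. We write $G=GL_n(\mathbb F_q)$ and $\Lambda=\log|G|$, so that $n^2-2<\Lambda\le n^2$. For an index set $S$, we put $Z_S=(Z_i)_{i\in S}$ and $d(S)=\sum_{i\in S}d_i$.

## II. System Model

Let $A,B$ be independent and uniform in $G$. Server $i\in[N]$ receives
$$\tilde A_i=f_i(A,K_A),\qquad \tilde B_i=g_i(B,K_B),$$
where the keys $K_A,K_B$ are independent of each other and of the inputs. Its answer $Z_i$ is a function of $(\tilde A_i,\tilde B_i)$. All functions and all finite alphabets are arbitrary. For $1\le\ell<Q\le N$, we impose the *security constraint* and the *decodability constraint*
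$$I(\tilde A_S,\tilde B_S;A,B)=0\quad(|S|=\ell),\qquad H(AB\mid Z_\Omega)=0\quad(|\Omega|=Q).$$
Thus $N-Q$ stragglers are tolerated. The keys are independent in the schemes of [1], [2] and in the model of [7]. With correlated keys, the user could precompute a product of masks [11].

The *rate* is
$$\frac{H(AB)}{\max_{|\Omega|=Q}\sum_{i\in\Omega}H(Z_i)}.$$
Let $C_n$ be its supremum over all schemes and fields. The *capacity* is $C(N,Q,\ell)=\limsup_{n\to\infty}C_n$. Objective (i) asks for this number, and objective (ii) asks for
$$Q^\star(R)=\min\{Q:\ C(N,Q,\ell)\ge R\}.$$

Restricting the inputs to invertible matrices only strengthens a converse. A scheme for all square matrices is also a scheme for invertible ones, and by security $H(Z_i)$ does not depend on the input distribution. Hence all our converses also hold for uniform square matrices.

## III. Achievable Schemes

Throughout this section, $q\ge N+Q$.

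### A. One product with partition

We recall CSA [5], [6]. Let $r=Q-2\ell>0$, and split $A$ into row blocks $A_1,\dots,A_r$, padding with zero rows if necessary. Choose distinct $c_1,\dots,c_r,x_1,\dots,x_N\in\mathbb F_q$, and independent uniform matrix polynomials $K_j,K_j'$ of degree less than $\ell$. For each $j$, server $i$ receives
$$\tilde A_{ij}=A_j+(x_i-c_j)K_j(x_i),\qquad \tilde B_{ij}=B+(x_i-c_j)K'_j(x_i).$$
The shares of any $\ell$ servers are uniform. The answer is
$$Z_i=\sum_j\frac{\tilde A_{ij}\tilde B_{ij}}{x_i-c_j}=\sum_j\frac{A_jB}{x_i-c_j}+p(x_i),\qquad \deg p<2\ell .$$
Clearing denominators gives a polynomial of degree less than $Q$, so any $Q$ answers determine $AB$. The rate tends to $1-2\ell/Q$. This scheme also handles singular inputs.

### B. A jointly encoded batch

Let $N=Q$, and consider $Q-\ell$ pairs $A_j,B_j\in G$. We use multiplicative masks, as in [12].

Every maximal prime power dividing $|G|(Q!)^2$ exceeds $Q$. A product of Reed–Solomon codes therefore gives an MDS code of length $Q$ and dimension $\ell$ over an alphabet of this size. Each encoder draws a uniform codeword. A map onto $G$ with equal fibers turns the $j$-th symbols of the two codewords into masks $X_j,Y_j\in G$.

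Server $j\le Q-\ell$ receives $X_jA_j$ and $B_jY_j$, and returns their product. Each of the other $\ell$ servers receives and returns its two code symbols. These symbols determine all masks, so the user can decode. Any $\ell$ code symbols are independent and uniform, which gives security. The rate tends to $\frac{Q-\ell}{Q+\ell}$.

### C. Two responding servers

Let $\ell=1$ and $Q=2$. We give two schemes.

*Any $N$.* The matrices $u(X)=\begin{pmatrix}I&X\\0&I\end{pmatrix}$, with $X$ of size $\lfloor n/2\rfloor\times\lceil n/2\rceil$, form an abelian group. Write $A=A^\circ u(X)$ and $B=u(Y)B^\circ$, where the coset representatives $A^\circ,B^\circ$ are labelled by $n^2-\lfloor n^2/4\rfloor$ symbols each. Shamir-share $X$, $Y$ and both labels. Each server returns its shares of the labels and of $X+Y$. Since $AB=A^\circ u(X+Y)B^\circ$, the rate tends to at least $2/7$.

*$N\le3$.* Let $X,Y$ be uniform in $G$, and let $W$ be the cyclic shift matrix. The three servers receive
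$$(X,\ Y),\qquad (AX^{-1},\ Y^{-1}B),\qquad (AWX^{-1},\ Y^{-1}W^{-1}B).$$
The last two also receive additive shares of the first column of $A$ and the first row of $B$. The first server returns $XY$, and the others return everything they hold. For $N=2$, omit the third server.

The first answer, together with either other answer, gives $AB$. The last two answers give $AWA^{-1}$ and $Ae_1$, hence every column $AW^ke_1=(AWA^{-1})^kAe_1$ of $A$. They give $B$ in the same way.

To equalize the load, both encoders prepare an independent sharing for every assignment of roles. The encoder of $A$ appends a uniformly random assignment to all shares, and the servers report it. Then $H(Z_i)\le(2-1/N)n^2+O(n)$, and the rate tends to at least $\frac{N}{4N-2}$.

## IV. Converse for the Rate Maximization Problem and Discussion

**Theorem 1.** *Let $Q\ge4\ell$, and put*
$$\varepsilon=\frac{\ell}{Q-\ell},\qquad D_0=1+2\varepsilon+\frac{\varepsilon^2(1-3\varepsilon)}{2+4\varepsilon^2}.$$
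*In any secure scheme, if the answers of a set $\Omega$ of at most $Q$ servers determine $AB$, then*
$$\sum_{i\in\Omega}H(Z_i)\ge D_0n^2-O(n\log n),\tag{1}$$
*where the implied constant depends only on $Q$. In particular, for $N\ge Q>4\ell$,*
$$\frac{Q-2\ell}{Q}\le C(N,Q,\ell)\le\frac1{D_0}<\frac{Q-\ell}{Q+\ell}.\tag{2}$$

*Proof.* The lower bound in (2) comes from Section III-A. Inequality (1) is proved in Appendix B, using the estimates of Appendix A. The last inequality in (2) holds because $1+2\varepsilon=\frac{Q+\ell}{Q-\ell}$ and $\varepsilon<1/3$. ∎

**Remark 1 (Partition versus batching).** For linear schemes, partition and batching give the same rate [6], [7]. By (2) and Section III-B, this fails for general schemes whenever $N=Q>4\ell$. With $\delta=\ell/Q$, the rates compare as follows.

| | Rate | $Q=10,\ \ell=1$ |
|---|---|---|
| One product, achieved by CSA | $1-2\delta$ | $0.8$ |
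| One product, converse of Theorem 1 | $1-2\delta+\frac32\delta^2+O(\delta^3)$ | $0.8155$ |
| Batch of invertible pairs, achieved | $1-2\delta+2\delta^2+O(\delta^3)$ | $0.8182$ |
| Converse of [1], [7] | $1-\delta$ | $0.9$ |

**Remark 2 (Source of the gap).** Consider a subset of $G$ of density $|G|^{-x}$. Lemma 3 bounds the exponent of its Fourier weight by $x^2/2$, in units of $\log|G|$. In a power of $G$, fixing a fraction $x$ of the coordinates gives exponent about $x/2$. An answer can specialize in a few members of a batch, but a single product has no comparable parts.

## V. Solution of the Recovery Threshold Problem and the Price of Stragglers

**Theorem 2.** *Let $3/5<R<1$ and $N\ge\frac{2\ell}{1-R}$. Then*
$$\frac{2\ell}{1-R}-\ell<Q^\star(R)\le\Big\lceil\frac{2\ell}{1-R}\Big\rceil .$$
*In particular, $Q^\star(1-2/Q_0)=Q_0$ for $\ell=1$ and all integers $N\ge Q_0\ge6$. The same statements hold when singular inputs are allowed.*

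*Proof.* CSA gives the upper bound. By (1) with $Q=4\ell$, every threshold of at most $4\ell$ has capacity at most $3/5$. Hence $Q^\star>4\ell$, and (2) gives $R<\frac{Q^\star-\ell}{Q^\star+\ell}$. This rearranges to the lower bound. ∎

**Remark 3 (Recovery threshold).** As $R\to1$, the partition in [2] needs about $4\ell/(1-R)^2$ answers, although its servers compute less than those of CSA. For $\ell=1$ and $Q_0\ge 6$, no nonlinear scheme for one product saves even one server over CSA at rate $1-2/Q_0$. The batch scheme does: it attains this rate with $N=Q=Q_0-1$.

The CSA rate depends on $Q$ but not on $N$. The capacity does not share this property.

**Theorem 3.** *For invertible inputs and every $N\ge2$,*
$$C(N,2,1)=\max\Big\{\frac{N}{4N-2},\ \frac27\Big\}.$$

*Proof.* Section III-C gives achievability, and Appendix C gives the converse. ∎

**Remark 4 (Stragglers).** The capacity in Theorem 3 is $1/3$ without stragglers, $3/10$ with one straggler, and $2/7$ with two or more. In each case the user downloads from exactly two servers.

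## VI. Concluding Remarks

We bounded the tradeoff between rate and recovery threshold for large square matrices over all schemes with independent keys. For $Q>4\ell$, the bound separates a single product from a jointly encoded batch of invertible pairs. Without collusion, it gives the exact threshold at the rates $1-2/Q_0$ with $Q_0\ge6$.

We have not determined the capacity for $Q>4\ell$, where a gap of about $\frac32(\ell/Q)^2$ remains. We have also not shown that stragglers cost rate when $Q>2\ell$, or for batches.

## Appendix A: Fourier Estimates on $GL_n(\mathbb F_q)$

Let $\pi$ range over the irreducible unitary representations of $G$, and let $d_\pi$ be the dimension of $\pi$. For $f:G\to\mathbb R$ and a nonempty $X\subseteq G$, define
$$\mathcal N(f)=\sum_\pi\big\|\mathbb E_{a\in G}f(a)\pi(a)\big\|^2,\qquad \gamma(X)=\sum_\pi\big\|\mathbb E_{a\in X}\pi(a)\big\|^2 ,$$
where $\|\cdot\|$ is the Hilbert–Schmidt norm. These sums carry no factor $d_\pi$.

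**Lemma 1.** *For $f,\bar f:G^2\to[0,\infty)$ and independent uniform $a,b,a',b'\in G$,*
$$|G|\,\mathbb E\big[f(a,b')\bar f(b,a')\mathbf 1\{ab=a'b'\}\big]\le\big(\mathbb E_{b'}\mathcal N(f(\cdot,b'))\big)^{1/2}\big(\mathbb E_{a'}\mathcal N(\bar f(\cdot,a'))\big)^{1/2}.$$

*Proof.* Apply $|G|\mathbf 1\{x=1\}=\sum_\pi d_\pi\operatorname{tr}\pi(x)$ to $x=abb'^{-1}a'^{-1}$. The left side becomes
$$\sum_\pi d_\pi\sum_{i,j,k,l}\mathbb E\big[f(a,b')\pi_{ij}(a)\overline{\pi_{lk}(b')}\big]\;\mathbb E\big[\bar f(b,a')\pi_{jk}(b)\overline{\pi_{il}(a')}\big].$$
Apply Cauchy–Schwarz to this sum. The functions $\sqrt{d_\pi}\,\pi_{lk}$ are orthonormal, so for fixed $\pi,i,j$ Bessel's inequality gives
$$d_\pi\sum_{k,l}\big|\mathbb E[f(a,b')\pi_{ij}(a)\overline{\pi_{lk}(b')}]\big|^2\le\mathbb E_{b'}\big|\mathbb E_af(a,b')\pi_{ij}(a)\big|^2 .$$
Summing over $\pi,i,j$ gives the first factor. The second is obtained in the same way. ∎

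Let $F(X)$ be the average, over $a,a'\in X$, of the number of complete flags $\mathcal F$ in $\mathbb F_q^n$ with $a\mathcal F=a'\mathcal F$.

**Lemma 2.** *If $|X|=q^{n^2-kn}$ with real $k\in[0,n]$, then $\log F(X)\le k^2/2+O(n\log 2n)$, with an absolute implied constant.*

*Proof.* We use induction on $n$. The case $n=1$ is trivial.

*Decomposition.* For lines $L,L'$, the *cell* $(L,L')$ consists of the $a\in X$ with $aL=L'$. Divide each cell into *fibers* according to the induced map $\mathbb F_q^n/L\to\mathbb F_q^n/L'$. Two members of a fiber differ by $yw^{\mathsf T}$, where $y$ spans $L'$.

For $0\le s\le n$, the fibers of a cell whose sizes lie in $[q^s,q^{s+1})$ form a *piece* $P$. Let $Y_P$ be its set of induced maps, viewed as a subset of $GL_{n-1}(\mathbb F_q)$. A nonempty piece has *type* $(s,e)$ if $q^{-e-1}<|P|/|X|\le q^{-e}$, where $e\in\{0,\dots,n^2\}$.

We have $|X|^2F(X)=\sum_{\mathcal F,\mathcal F'}\#\{a\in X:a\mathcal F=\mathcal F'\}^2$. Group the flags by their lines and apply Cauchy–Schwarz over $s$. This gives
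$$F(X)\le(n+1)q^2\sum_P\frac{|P|^2}{|X|^2}F(Y_P).$$
Fix the type that contributes most, and call its pieces, their fibers and their cells *marked*. Put
$$q^h=\sum_{P\text{ marked}}\frac{|P|}{|X|},\qquad g=h-e,\qquad \nu=h+s-n .$$
On average, a matrix of $X$ lies in $q^h\le q^n$ marked fibers. There are fewer than $q^{h+e+1}$ marked cells. For some marked piece $P$,
$$\log F(X)\le g+\log F(Y_P)+O(\log 2n).\tag{3}$$
Write $|Y_P|=q^{(n-1)^2-k'(n-1)}$ with $0\le k'\le n-1$. From $|Y_P|\ge|P|q^{-s-1}$ we get
$$k'(n-1)\le kn-n+\nu-g+3.\tag{4}$$
We now prove three claims.

*Claim (a): $g\le k+5$.* We may assume $h\ge2$. Let $j=\lfloor h\rfloor-1$. Count the tuples $(a,L_1,\dots,L_j)$ in which the lines are linearly independent and every cell $(L_i,aL_i)$ is marked. By convexity, there are at least $|X|(q^h-q^j)^j\ge|X|q^{j(h-1)}$ of them. Choosing the cells first shows that there are at most $q^{j(h+e+1)}q^{j+n(n-j)}$. Hence $j(n-e-3)\le kn$.

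If $j\le k$, then $g\le h\le k+2$. Otherwise $g\le j+kn/j-n+5\le k+5$, because $(n-j)(j-k)\ge0$.

For the other two claims, consider the incidence graph of matrices and marked fibers. Repeatedly delete any matrix of degree below $q^h/3$, and any fiber that retains less than a third of its members. Each of the two rules removes less than a third of the edges in total. A nonempty set $X_0$ therefore survives. Every $a\in X_0$ lies in at least $q^h/3$ surviving fibers. These have distinct lines $L'$, and each has at least $q^s/3$ members in $X_0$.

*Claim (b): $\nu\le n-k+7$.* We may assume $\nu\ge7$, so that $s\ge7$. Let $j=\lfloor\nu\rfloor-6$. Each $a\in X_0$ differs by a rank-one matrix from at least $q^{n+\nu}/18\ge2q^{n+j}$ members of $X_0$.

Starting from a fixed matrix, take $j$ such steps, keeping the column vectors of the steps linearly independent, and likewise the row vectors. This excludes at most $2q^{n+j-1}\le q^{n+j}$ choices per step. There are thus at least $q^{j(n+j)}$ walks. A matrix of rank $j$ is an ordered sum of $j$ rank-one matrices in at most $q^{j^2}$ ways. Hence $|X|\ge q^{jn}$, that is, $j\le n-k$.

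*Claim (c): if $\nu\ge8$, then $g\le8$.* Let $\mathcal M(a)$ be the set of lines $M$ for which $(M,aM)$ is marked. Choose $a\in X_0$ that minimizes $\sigma=|\mathcal M(a)|$. Note that $\sigma\ge q^h/3$.

Choose a uniform surviving fiber through $a$, with lines $(L,L')$, and then a uniform member $a'=a+yw^{\mathsf T}\in X_0$ of it. By minimality, $\mathbb E|\mathcal M(a')|\ge\sigma$. We bound the contribution of the marked cells $(M,M')$ to this expectation.

- Suppose $aM\ne M'$. Then $a'M=M'$ forces $L'\subseteq aM+M'$, which has probability at most $3(q+1)q^{-h}$. These cells contribute at most $3(q+1)q^{e+1}$ in total.
- Suppose $aM=M'$ and $M\ne L$. Then $a'M=M'$ holds exactly when $w^{\mathsf T}M=0$. Given the fiber, $w$ is uniform on a set $\mathcal W$ with $|\mathcal W|\ge q^s/3$. By orthogonality of additive characters and Cauchy–Schwarz, the fraction of pairs in $\mathcal W\times\mathcal M(a)$ with $w^{\mathsf T}M=0$ is at most
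$$\frac1q+\sqrt{\frac{q^n}{|\mathcal W|\sigma}}\le\frac12+3q^{-\nu/2}\le\frac34 .$$

Adding $1$ for $M=L$, we obtain $\sigma\le\frac34\sigma+1+3(q+1)q^{e+1}$. Hence $q^h\le3\sigma\le60q^{e+2}\le q^{e+8}$.

*Induction step.* By (3), it suffices to prove $g+k'^2/2\le k^2/2+17$.

Suppose first that $g\le8$. If $k'\le k$, we are done. Otherwise, (4) and Claim (b) give
$$(k'^2-k^2)/2\le(k'-k)(n-1)\le10-g.$$

Now suppose that $g>8$. Then $\nu<8$ by Claim (c), and $g_0=\min\{g,k\}\ge g-5$ by Claim (a). Put $\theta=(n-k+g_0)/n\in[0,1]$. By (4), $k'\le k-\theta+11/(n-1)$. Since $0\le k'\le n-1$, it follows that
$$k'^2/2\le(k-\theta)^2/2+11\le k^2/2-k\theta+12.$$
Finally, $k\theta-g_0=(n-k)(k-g_0)/n\ge0$, so $k\theta\ge g-5$. ∎

**Lemma 3.** *If $|X|=|G|^{1-x}$, then $\log\gamma(X)\le\Lambda x^2/2+O(n\log 2n)$.*

*Proof.* Let $U_n$ be the group of upper unitriangular matrices with zero superdiagonal. Every $\pi$ has a nonzero $U_n$-fixed vector. This fact goes back to Gelfand and Graev [13], and we recall the argument.

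We prove it by induction for all nonzero representations of the group $P_n$ of invertible matrices with last row $(0,\dots,0,1)$. Take an eigenspace of the abelian subgroup $\left\{\begin{pmatrix}I&v\\0&1\end{pmatrix}\right\}$. After conjugating by $GL_{n-1}$, its character depends only on $v_{n-1}$. Then $P_{n-1}$ preserves the eigenspace, which by induction contains a nonzero $U_{n-1}$-fixed vector. This vector is fixed by $U_n$.

Every $\pi$ therefore occurs in the permutation representation on $G/U_n$. So $\gamma(X)$ is at most the average, over $a,a'\in X$, of the number of cosets fixed by $a^{-1}a'$. Each fixed coset lies over a fixed flag, and at most $q^{2n}$ cosets lie over each flag. Hence $\gamma(X)\le q^{2n}F(X)$. Apply Lemma 2 with $kn=x\Lambda+O(1)$. ∎

## Appendix B: Proof of Theorem 1

After adding idle servers, we may take $\Omega=[Q]$. Below, $S$ and $T$ denote disjoint $\ell$-subsets of $\Omega$.

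We work with the information densities $\imath(U\mid V)=-\log P(U\mid V)$. We write $X\lesssim Y$ if $X\le Y+O(n\log n)$ with probability $1-O(2^{-n})$. Suppose that each $\rho(\cdot\mid v)$ has total mass at most one. Then $\mathbb E[\rho(U\mid V)/P(U\mid V)]\le1$, and Markov's inequality gives
$$\imath(U\mid V)\lesssim-\log\rho(U\mid V).\tag{5}$$
Define the random variables $d_i=\imath(Z_i)/\Lambda$ and $E=d(\Omega)-1$. Let $\varphi(x)=x-x^2/2$, which is increasing and $1$-Lipschitz on $[0,1]$.

**Freezing a coalition.** For each $S$, define a random table $\Theta_S$ that assigns a full vector of shares to each $a\in G$. At $a=A$, it contains the actual shares. At every other $a$, it contains an independent sample of the shares of $a$, conditioned on their $S$-part being $\tilde A_S$.

Since $\tilde A_S$ is independent of $A$, this conditioning is well defined, and $\Theta_S$ is independent of $A$. All entries of $\Theta_S$ have the same $S$-part. Define tables $\Phi_S$ for $B$ in the same way, with independent randomness.

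Given $\mathcal R=(\Theta_S,\Phi_T)$, the matrices $A,B$ are independent and uniform. Moreover, $Z_T$ is then a function of $A$ alone, and $Z_S$ is a function of $B$ alone. Given $(\Theta_T,\Phi_S)$, these roles are exchanged.

**Lemma 4.** *With $\xi_U=\imath(Z_U\mid\mathcal R)/\Lambda\in[0,1]$ for $U\in\{S,T\}$,*
$$\Lambda\big(\varphi(\xi_S)+\varphi(\xi_T)\big)\lesssim\Lambda\big(2E-d(S)-d(T)\big).$$

*Proof.* Given $\mathcal R$, let $X_z$ be the set of values of $A$ that produce $Z_T=z$, and put $p_z=|X_z|/|G|$. For nonempty $X_z$, set
$$w_T(z)=\big(P(Z_T=z)\,p_z\,\gamma(X_z)\big)^{-1/2},$$
and set $w_T(z)=0$ otherwise. Define $w_S$ likewise from the values of $B$.

Take an independent copy of the experiment, marked by primes, and put $\mathcal R'=(\Theta'_T,\Phi'_S)$. Given $\mathcal R$ and $\mathcal R'$, the following are well-defined functions on $G^2$:
$$f(A,B')=w_T(Z_T)\mathbf 1\{Z_T=Z'_T\},\qquad \bar f(B,A')=w_S(Z_S)\mathbf 1\{Z_S=Z'_S\}.$$
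For $z=Z'_T$, we have $\mathcal N(f(\cdot,B'))=p_z/P(Z_T=z)$. Since $Z'_T$ is independent of $\mathcal R$, this quantity has expectation $1$. The same holds for $\bar f$.

Apply Lemma 1, and then Cauchy–Schwarz over $\mathcal R,\mathcal R'$. This gives
$$\mathbb E\big[|G|\,w_S(Z_S)\,w_T(Z_T)\,\mathbf 1\{(Z_S,Z_T,AB)=(Z_S',Z_T',A'B')\}\big]\le1 .$$
Averaging over the primed copy replaces the indicator by $P(Z_S,Z_T,AB)$. By decodability, this probability is at least $P(Z_\Omega)$. Markov's inequality and Lemma 3 now give
$$\Lambda+\frac12\sum_{U\in\{S,T\}}\big(\imath(Z_U)+\Lambda\varphi(\xi_U)\big)\lesssim\imath(Z_\Omega).$$
On the other hand, (5) gives $\imath(Z_\Omega)\lesssim\imath(Z_U)+\Lambda(E+1-d(U))$ for $U=S$ and for $U=T$. Average these two bounds and compare. ∎

The next lemma is deterministic. It handles answers of unequal lengths.

**Lemma 5.** *Let $Q\ge4\ell$, $d_i\ge0$ and $E=d(\Omega)-1$. Suppose that for each $S$ there are probability vectors $x^S,\bar x^S$ on $\Omega\setminus S$, both bounded entrywise by $d$, such that for all disjoint $S,T$,*
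$$\varphi(x^S(T))+\varphi(\bar x^T(S))\le2E-d(S)-d(T).\tag{6}$$
*Then $E\ge D_0-1$.*

*Proof.* We may assume $E\le2$. Start with $\Omega'=\Omega$ and $\tau=1$, and always put $\lambda=\tau/(|\Omega'|-\ell)$. While $|\Omega'|>2\ell$ and some $i\in\Omega'$ has $d_i<\lambda$, delete $i$ from $\Omega'$ and subtract $d_i$ from $\tau$. This never decreases $\lambda$. At the end,
$$\mu:=\ell\lambda\in[\varepsilon,1],\qquad d(\Omega')=E+\tau .$$
For $S\subseteq\Omega'$, both vectors have mass at least $\tau$ on $\Omega'\setminus S$. Restrict them to this set and scale them down to mass exactly $\tau$. Inequality (6) remains true.

If $|\Omega'|=2\ell$, then $\tau=\mu$, and (6) reads $2\varphi(\mu)\le E-\mu$. Hence $E\ge3\varepsilon-\varepsilon^2\ge2\varepsilon+\varepsilon^2/2\ge D_0-1$.

Otherwise, $y_i=d_i-\lambda\ge0$ on $\Omega'$, and $Y:=y(\Omega')=E-\mu$. Choose disjoint $S,T\subseteq\Omega'$ uniformly, and put $\delta'=\ell/|\Omega'|\ge\delta=\ell/Q$. Then $\mathbb E[E-d(S)]=(1-\delta')Y$. The variable $x=x^S(T)$ has mean $\mu$ and satisfies $x\le\mu+y(T)\le E$. Therefore
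$$\mathbb E\,x^2\le\mathbb E[\mu x+E\,y(T)]=\mu^2+\delta'EY .$$
The same holds for $\bar x^T(S)$. Averaging (6) gives $Y(1-\delta'(1-E/2))\ge\varphi(\mu)$, and hence
$$(E-\varepsilon)\big(1-\delta(1-E/2)\big)\ge\varphi(\varepsilon).$$
Multiplying by $1+\varepsilon=1/(1-\delta)$, we obtain
$$(E-\varepsilon)(1+\varepsilon E/2)\ge\varepsilon+\varepsilon^2/2-\varepsilon^3/2.\tag{7}$$
The left side is strictly increasing for $E\ge\varepsilon$. Put $t=D_0-1-2\varepsilon\in[0,\varepsilon]$. At $E=2\varepsilon+t$, the left side is at most $\varepsilon+\varepsilon^3+t(1+2\varepsilon^2)$, which equals the right side of (7). Thus $E\ge2\varepsilon+t$. ∎

*Proof of (1).* Fix $S$, and let $V=(\Theta_S,B,\tilde B_\Omega)$. Given $V$, the matrix $A$ is uniform, $Z_S$ is constant, and $Z_\Omega$ is an injective function of $A$. Hence
$$x^S_i=\imath(Z_i\mid Z_1,\dots,Z_{i-1},V)/\Lambda$$
defines a probability vector on $\Omega\setminus S$. By (5), $\Lambda x_i^S\lesssim\Lambda d_i$.

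Next, apply (5) to $Z_\Omega$ with
$$\rho(z\mid V)=P(z_T\mid V)\prod_{i\notin T}P(z_i\mid z_1,\dots,z_{i-1},V).$$
This gives $\Lambda x^S(T)\lesssim\imath(Z_T\mid V)$. The right side equals $\imath(Z_T\mid\mathcal R)$, because under both conditionings $Z_T$ is the same function of the uniform matrix $A$. Define $\bar x^S$ symmetrically, with $A$ and $B$ exchanged.

By Lemma 4 and a union bound, the hypotheses of Lemma 5 hold up to an error $O(\log n/n)$, with probability $1-O(2^{-n})$. Increasing every $d_i$ by $O(\log n/n)$ makes them hold exactly. Therefore $D_0\Lambda\lesssim\sum_{i\in\Omega}\imath(Z_i)$. The sum is nonnegative, so taking expectations proves (1). ∎

## Appendix C: Converse of Theorem 3

The following lemma is a version, for two subspaces, of Schur's bound on commuting matrices [14].

**Lemma 6.** *Let $\mathcal A_1,\mathcal A_2$ be subspaces of $n\times n$ matrices, such that each member of $\mathcal A_1$ commutes with each member of $\mathcal A_2$. Then*
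$$\sqrt{(\dim\mathcal A_1-n)_+}+\sqrt{(\dim\mathcal A_2-n)_+}\le n.$$

*Proof.* Grade the matrix algebra by giving the matrix unit $e_{ij}$ the degree $2^i-2^j$. Passing to the spans of leading terms preserves dimensions and commutation. Off-diagonal units have distinct nonzero degrees, so the new space $\mathcal A_t$ contains at least $\dim\mathcal A_t-n$ of them.

Suppose these units occupy $r_t$ rows and $c_t$ columns. Off-diagonal units $e_{ij}$ and $e_{jk}$ never commute, so $c_1+r_2\le n$ and $c_2+r_1\le n$. By the AM–GM inequality, $\sqrt{r_1c_1}+\sqrt{r_2c_2}\le n$. ∎

Let $\ell=1$ and $Q=2$. We use the notation of Appendix B, with constants now depending on $N$. Consider servers $1$ and $2$.

Given $\mathcal R=(\Theta_1,\Phi_2)$, we have $Z_1=u(B)$ and $Z_2=v(A)$. By decodability, $u$ and $v$ are injective. As in the copy construction of [15], draw $\mathcal R'$ from the conditional law of $(\Theta_2,\Phi_1)$ given $(Z_1,Z_2)$, conditionally independently of everything else. It yields injections with $Z_1=u'(A')$ and $Z_2=v'(B')$. Put
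$$\mathcal Z_1=u(G)\cap u'(G),\qquad \mathcal Z_2=v(G)\cap v'(G).$$

*These sets are large.* For $(z_1,z_2)\in\mathcal Z_1\times\mathcal Z_2$, the tuple $(\mathcal R,\mathcal R',z_1,z_2)$ has probability $P(\mathcal R)P(\mathcal R')|G|^{-4}/P(z_1,z_2)$. Moreover, a fixed $z_1$ lies in $u(G)$ with probability $|G|P(z_1)$, and the same holds for $u'(G)$. Therefore
$$\mathbb E\,\frac{|G|^2P(Z_2\mid Z_1)}{|\mathcal Z_2|}\le\sum_{\mathcal R,\mathcal R'}P(\mathcal R)P(\mathcal R')\sum_{z_1\in\mathcal Z_1}\frac1{|G|^2P(z_1)}=1 .$$
Markov's inequality, (5) and symmetry give
$$2\Lambda-\imath(Z_i)\lesssim\log|\mathcal Z_i|,\qquad i=1,2.\tag{8}$$

*They give commuting matrices.* On $\mathcal Z_1\times\mathcal Z_2$, the decoder's output has the two factorizations $a(z_2)b(z_1)$ and $a'(z_1)b'(z_2)$, where $a,b,a',b'$ are the inverses of $v,u,u',v'$. Put
$$x=a(z_2)a(Z_2)^{-1},\qquad y=a'(z_1)a'(Z_1)^{-1}.$$
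By the first factorization, replacing $Z_2$ by $z_2$ multiplies the output on the left by $x$, whatever the first answer in $\mathcal Z_1$ is. By the second, replacing $Z_1$ by $z_1$ multiplies it on the left by $y$. Making the two replacements in either order shows that $xy=yx$. The matrices $y$ and $x$ thus span commuting subspaces of dimensions at least $\log|\mathcal Z_1|$ and $\log|\mathcal Z_2|$.

*Conclusion.* Let $K$ be a sufficiently large constant, and put
$$t_i=\frac1n\sqrt{\big(2n^2-\imath(Z_i)-Kn\ln n\big)_+}.$$
By (8) and Lemma 6, with probability $1-O(2^{-n})$ we have $t_i+t_j\le1$ for all $i\ne j$. On this event, the second largest value $t$ is at most $1/2$. By convexity in $t$,
$$\sum_it_i^2\le(1-t)^2+(N-1)t^2\le\max\{1,N/4\}.$$
Taking expectations gives $\sum_{i\in[N]}H(Z_i)\ge(2N-\max\{1,N/4\})n^2-O(n\log n)$. Some pair of servers therefore has total entropy at least $\min\{4-2/N,\,7/2\}\,n^2-O(n\log n)$. This proves the converse. ∎

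## References

[1] W.-T. Chang and R. Tandon, "On the capacity of secure distributed matrix multiplication," *IEEE GLOBECOM*, 2018, arXiv:1806.00469.

[2] J. Kakar, S. Ebadifar, and A. Sezgin, "Rate-efficiency and straggler-robustness through partition in distributed two-sided secure matrix computation," arXiv:1810.13006, 2018.

[3] R. G. L. D'Oliveira, S. El Rouayheb, and D. Karpuk, "GASP codes for secure distributed matrix multiplication," *IEEE Trans. Inf. Theory*, 2020, arXiv:1812.09962.

[4] J. Byrne, R. G. L. D'Oliveira, and M. Tait, "Improved degree tables for secure distributed matrix multiplication," arXiv:2609.06789, 2026.

[5] Z. Jia, H. Sun, and S. A. Jafar, "Cross subspace alignment and the asymptotic capacity of X-secure T-private information retrieval," *IEEE Trans. Inf. Theory*, 2019.

[6] J. Kakar, S. Ebadifar, and A. Sezgin, "On the capacity and straggler-robustness of distributed secure matrix multiplication," *IEEE Access*, 2019.

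[7] Z. Jia and S. A. Jafar, "On the capacity of secure distributed batch matrix multiplication," *IEEE Trans. Inf. Theory*, 2021, arXiv:1908.06957.

[8] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, "On the download rate of homomorphic secret sharing," *ITCS*, 2022.

[9] W. T. Gowers and E. Viola, "Interleaved group products," *SIAM J. Comput.*, 2019.

[10] S. Evra, G. Kindler, and N. Lifshitz, "Polynomial Bogolyubov for special linear groups via tensor rank," arXiv:2404.00641, 2024.

[11] R. Cartor et al., "Secure distributed matrix multiplication with precomputation," arXiv:2405.06121, 2024.

[12] J. Kilian, "Founding cryptography on oblivious transfer," *STOC*, 1988.

[13] I. M. Gelfand and M. I. Graev, "Construction of irreducible representations of simple algebraic groups over a finite field," *Dokl. Akad. Nauk SSSR*, 1962.

[14] I. Schur, "Zur Theorie der vertauschbaren Matrizen," *J. Reine Angew. Math.*, 1905.

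[15] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.
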